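\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MyHeader}[1]{ \begin{flushleft}\textbf{#1}\end{flushleft} }
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The fraction of sales lost under the $(r,q)$ policy with Poisson demand, constant lead time and $q<r<2q$ satisfies no algebraic differential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

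\begin{document}

\maketitle

\begin{abstract}
We consider the continuous review $(r,q)$ lost sales model with unit Poisson demand and constant lead time. For $q<r<2q$ we prove that the fraction of sales lost, as a function of the lead time, satisfies no algebraic differential equation. It is therefore not given by any finite formula built from elementary functions and indefinite integrals. When the demand rate depends on inventory level, we show that the sales rate has such a formula for every choice of rates exactly when $q=1$ or $r\le q$. For every other pair $(r,q)$, almost all choices of rates admit no such formula. The case of a constant demand rate with $r\ge 2q\ge4$ is left open. \\
\\
\emph{Keywords: Inventory, lost sales, multiple orders, closed form, differential transcendence}
\end{abstract}

\section{Introduction}

The fraction of sales lost under an $(r,q)$ policy with Poisson demand and constant lead time has a simple formula when $r<q$, so that at most one order is outstanding \cite{HW}. When $q=1$ it is given by the Erlang loss formula. No general formula has been found since Hadley and Whitin treated the model in 1963; see the survey \cite{BV}. In its place there are numerical studies for two outstanding orders \cite{Hill}, models with Erlang lead times \cite{JT}, bounds \cite{J2} and performance guarantees \cite{Hu}. Johnston \cite{J1} derived the equilibrium equations for any number of outstanding orders and for level dependent demand. He solved them for $q=1$ and, with a constant demand rate, for $r=q=2$. It is natural to ask how much further closed form solutions go.

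We show that they extend to $r=q$ and stop there. Already for $r=3$, $q=2$ and a constant demand rate, the fraction of sales lost satisfies no algebraic differential equation in the lead time. The same holds whenever $q<r<2q$. So the general problem of Hadley and Whitin has no closed form solution, in a sense which allows elementary functions, Poisson and normal probabilities, Bessel functions and much else. For the level dependent model we find all pairs $(r,q)$ which can be solved in this sense for arbitrary rates.

The closest results we know of concern generating functions of walks in a quadrant \cite{DHRS} and use difference Galois theory. Our obstruction is arithmetic. It rests on the classical bounds of Hurwitz \cite{Hur}, P\'olya and Popken for denominators of series solutions of differential equations; see \cite{KR}. We also use the standard idea of block diagonalizing a linear system \cite{Wasow}, and the idea, familiar from \cite{Ost}, of passing a differential equation to the leading terms of an expansion. The versions we need are proved below.

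\section{Model}

We use the model of \cite{J1}, with levels counted from the lowest one that can be reached. The inventory level $l$ takes the values $0,1,\ldots,r+q$, where $r\ge0$ and $q\ge1$. It decreases by one, which we call a \emph{sale}, at rate $\lambda_l$. Here $\lambda_0=0$ and $\lambda_l>0$ for $l\ge1$. An order for $q$ units is placed whenever a sale takes the level to $r-kq$ for some $k\ge0$, and it arrives a time $\tau$ later. Let $a(l)$ be the long run fraction of time spent at level $l$, and let $\sigma=\sum_l\lambda_la(l)$ be the \emph{sales rate}. We fix $r$, $q$ and the rates, and regard these quantities as functions of $\tau$. They are analytic on $[0,\infty)$ by Lemma \ref{analytic} in the appendix.

\begin{example}
In the \emph{standard model} $\lambda_l=\lambda$ for all $l\ge1$. The fraction of sales lost is $\gamma=a(0)$, and $\sigma=\lambda(1-\gamma)$.
\end{example}

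\begin{example}\label{tworate}
Let $\lambda_l=\lambda$ for $l\ge l_0$ and $\lambda_l=\varphi\lambda$ for $1\le l<l_0$. These are the effective rates of a store which accepts a Poisson stream of transshipment requests only at levels $l\ge l_0$. They also describe a store which backorders a fraction $\varphi$ of unmet demand, up to $l_0-1$ units.
\end{example}

\begin{definition}
An analytic function or formal series $f$ is \emph{differentially algebraic (DA)} if $P(\tau,f,f',\ldots,f^{(d)})=0$ for some nonzero polynomial $P$ with complex coefficients.
\end{definition}

Equivalently, $f$ and its derivatives generate a field of finite transcendence degree over $\CC$. So $P$ can always be chosen free of $\tau$. The DA functions are closed under arithmetic operations, composition, inversion, differentiation and indefinite integration; see \cite{Ost,Rubel}. They include all algebraic and elementary functions, the entries of $e^{\tau A}$ for a finite matrix $A$, and the incomplete gamma, Bessel and hypergeometric functions with fixed parameters. An \emph{exponential polynomial} is a finite linear combination of functions $\tau^ne^{\nu\tau}$.

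\begin{theorem}\label{main}
In the standard model with $q<r<2q$, neither the fraction of sales lost nor the average inventory level is a DA function of $\tau$ on any interval.
\end{theorem}

\begin{theorem}\label{class}
In the level dependent model the following hold.\\
A) If $q=1$ or $r\le q$, then for all rates each $a(l)$ is a quotient of exponential polynomials in $\tau$.\\
B) If $q\ge2$ and $r>q$, then $\sigma$ is not DA whenever $\lambda_1,\ldots,\lambda_{r+q}$ are algebraically independent over $\QQ$. This covers Lebesgue almost all rates.\\
C) In Example \ref{tworate}, $\sigma$ is not DA if $q<r-l_0+1<2q$ and $\varphi>0$ is transcendental.
\end{theorem}

\begin{remark}
The theorems do not decide the standard model with $q\ge2$ and $r\ge2q$. They also do not exclude infinite series, or definite integrals with $\tau$ in the integrand, since these need not be DA.
\end{remark}

\section{Procedure}

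We first write the equilibrium equations for $q<r<2q$ as a linear boundary value problem on $[0,\tau]$. Next we expand its solution for large $\tau$ and isolate the terms which contain integer powers of $e^{-\tau}$. From these terms we extract a power series with rational coefficients, which is DA if $\gamma$ is. This series does not depend on the boundary conditions, and it can be computed from a continued fraction. Finally we show that its denominators are too large for a DA series. Parts B and C of Theorem \ref{class} follow by specializing the rates.

\section{The equilibrium equations for $q<r<2q$}

Until section \ref{sec:rates} we consider the standard model with $q<r<2q$, and choose the unit of time so that $\lambda=1$. Put
$$m=r-q\ge1,\qquad b=q-m\ge1,\qquad \mu=m-1.$$

Just after order $n-1$ is placed, the inventory position is $2q+m$ and at most two orders are outstanding. The next $m$ units can be sold without waiting. The following unit cannot be sold until order $n-2$ has arrived, and from then on there is stock until order $n$ is placed. So the time $x_n$ between orders $n-1$ and $n$ satisfies
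$$x_n=\max(U_n,\tau-x_{n-1})+V_n,$$
where the $U_n$ and $V_n$ are independent Erlang variables with $m$ and $b$ phases of rate $1$. The time out of stock between these orders is $(\tau-x_{n-1}-U_n)^+$. The chain forgets its past whenever $U_n\ge\tau$. It therefore has a unique equilibrium distribution function $F$, which is continuous. If $L$ is the mean time out of stock per order, then $\gamma=L/(q+L)$.

For $0\le y\le\tau$ define $G(y)=1-F(\tau-y)$ and
$$e_m(y)=\sum_{j<m}\frac{y^j}{j!},\qquad \alpha(y)=P(U_n>y)=e^{-y}e_m(y),\qquad \beta(y)=\alpha(\tau-y).$$
On $[0,\tau]$, the function $F$ is the convolution of $(1-\alpha)G$ with the density of $V_n$. With $D=d/dy$, this fact and its reflection under $y\to\tau-y$ give
\begin{equation}\label{ode}
(1+D)^bF=(1-\alpha)G,\qquad (1-D)^bG=F+\beta(c-F),\qquad DJ=\beta F.
\end{equation}
Here $J$ is an auxiliary function, and the constant $c=1$ is included to make the system homogeneous. Write $F^{[j]}=(1+D)^jF$ and $G^{[j]}=(1-D)^jG$. The boundary conditions are
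\begin{equation}\label{bc}
c=1,\qquad J(0)=0,\qquad F^{[j]}(0)=0,\qquad G^{[j]}(\tau)=1\qquad(0\le j<b).
\end{equation}

We have $L=\int_0^\tau(1-\alpha)(1-G)\,dy$, and by reflection $L=\int_0^\tau(1-\beta)F\,dy$. Adding these and using $(1-\alpha)G-F=D\sum_{j<b}F^{[j]}$, we find
$$2L=\tau-\int_0^\tau\alpha\,dy-M,\qquad\text{where}\quad M=J(\tau)+\sum_{j<b}F^{[j]}(\tau).$$
So $\gamma$ is DA if and only if $M/\tau$ is.

Let $Y$ be the column vector $(J,F^{[0]},\ldots,F^{[b-1]},G^{[0]},\ldots,G^{[b-1]},c)$. Then (\ref{ode}) reads
$$DY=(A+\alpha A_1+\beta A_2)Y.$$
The constant matrices $A,A_1,A_2$ belong to the algebra $\cN$ of matrices whose first column and last row vanish.

When $\alpha=\beta=0$, the components $J$ and $c$ decouple, and the rest of the system is equivalent to $(1-D^2)^bG=G$. So the nonzero eigenvalues of $A$ are
$$\rho=\pm\sqrt{1-\zeta},\qquad \zeta^b=1,\quad\zeta\ne1.$$
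None is purely imaginary. Split $\CC^{2b+2}=E_-\oplus E_0\oplus E_+$ into invariant subspaces of $A$, according to the sign of the real part of the eigenvalue. Then $E_\pm$ have dimension $b-1$. On $E_0$ we use coordinates $(J_0,w,v,c)$, which are the values of $(J,G,DG,c)$ for the system $DY=AY$. On $E_0$ that system is $Dw=v$, with $J_0,v,c$ constant.

Lemma \ref{trace} in the appendix gives the following property.
\begin{equation}\label{nonres}
\text{No integer combination of eigenvalues of $A$ is a nonzero rational number.}
\end{equation}

\section{Expansion for long lead times}

\subsection{Separating the three subspaces}

Put $u=\tau-y$, $z_1=e^{-y}$, $z_2=e^{-u}$ and $t=z_1z_2=e^{-\tau}$. Let $\cP_{ij}$ be the space of polynomials of degree at most $\mu i$ in $y$ and at most $\mu j$ in $u$. Call a formal series $\sum_{i,j\ge0}z_1^iz_2^jP_{ij}$ \emph{admissible} if $P_{ij}\in\cP_{ij}$. Admissible series form a ring which contains $\alpha$ and $\beta$. The derivative $D$ acts on $P_{ij}$ as $\partial+j-i$, where $\partial=\partial_y-\partial_u$. We also use
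$$\cK=\Big\{\sum_{n\ge1}t^nP_n:P_n\in\cP_{nn}\Big\},\qquad
\cB=\Big\{\sum_{n\ge0}t^nP_n(\tau):P_n\in\CC[\tau],\ \deg P_n\le\mu n\Big\}.$$
The set $\cK$ is closed under sums, products and $D$, and $1+\cK$ is a group. The set $\cB$ is a ring, and its elements with nonzero constant term are units. For polynomials with matrix coefficients put $\|\sum p_{ij}y^iu^j\|=\sum|p_{ij}|(4m)^{i+j}$.

\begin{lemma}\label{normal}
There are an admissible matrix $H=\sum z_1^iz_2^jH_{ij}$ with $H_{00}=I$, and a matrix $K=\sum_{n\ge1}t^nK_n$ over $\cK$ which preserves $E_-$, $E_0$ and $E_+$, such that
\begin{equation}\label{gauge}
DH=(A+\alpha A_1+\beta A_2)H-H(A+K).
\end{equation}
The coefficients of $H-I$ and $K$ lie in $\cN$. When either index is fixed, $\|H_{ij}\|$ decays faster than any exponential in the other.
\end{lemma}

\begin{proof}
Write $(\ad A)N=AN-NA$, and take terms with a negative index to be zero. For $(i,j)\ne(0,0)$, equation (\ref{gauge}) says
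\begin{align*}
(\partial+j-i-\ad A)H_{ij}+1_{i=j}K_i
={}&e_m(y)A_1H_{i-1,j}+e_m(u)A_2H_{i,j-1}\\
&-\sum_{n\ge1,\ (n,n)\ne(i,j)}H_{i-n,j-n}K_n.
\end{align*}
We use induction on $i+j$. The right side lies in $\cN\otimes\cP_{ij}$, on which $\partial$ is nilpotent and commutes with $\ad A$. If $i\ne j$, the operator on the left is invertible by (\ref{nonres}). If $i=j$, let $K_i$ be the block diagonal part of the right side, which still has coefficients in $\cN$. We can then solve for an off-diagonal $H_{ii}$, because $\ad A$ is invertible on the off-diagonal blocks.

On $\cP_{ij}$ the norm of $\partial$ is at most $(i+j)/4$. So for fixed $j$ and large $i$, the inverse operator has norm at most $2/i$. Hence $\|H_{ij}\|\le O(1/i)\|H_{i-1,j}\|+r_i$, where $r_i$ decays faster than any exponential by induction on $j$. The same decay follows for $\|H_{ij}\|$. The argument for fixed $i$ is symmetric.
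\end{proof}

By the decay property, $H$ can be evaluated at $y=0$ and at $y=\tau$, and the values are matrices over $\cB$. Their constant terms are $H_L(0)$ and $H_R(0)$, where
$$H_L(y)=\sum_ie^{-iy}H_{i0}(y),\qquad H_R(u)=\sum_je^{-ju}H_{0j}(u).$$
The matrix $H_L(y)e^{Ay}$ solves the system with $\beta=0$, and $H_L(y)\to I$ as $\re y\to\infty$ with $|\im y|\le1$. So $H_L$ is invertible everywhere, and $H_L^{\pm1}$ are bounded for $\re y\ge0$, $|\im y|\le1$. The same holds for $H_R$, since $H_R(u)e^{-Au}$ solves the system with $\alpha=0$.

The substitution $Y=HZ$ formally gives $DZ=(A+K)Z$. On $E_0$ this includes an equation $Dw=(1+k)v+\hat kw+\check kc$ with $k,\hat k,\check k\in\cK$. We use it to eliminate $v$ in favor of $Dw$. The system on $E_0$ becomes
\begin{equation}\label{slow}
D^2w=k_1w+k_2Dw+k_3c,\qquad DJ_0=k_4w+k_5Dw+k_6c,\qquad k_i\in\cK.
\end{equation}

\subsection{The boundary conditions}

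Write $Z_-,Z_0,Z_+$ for the components of $Z$ in $E_-,E_0,E_+$.

\begin{lemma}\label{trans}
On vectors $Z$ with $v=c=0$ and $Z_+=0$, the $b$ components $F^{[j]}$ of $H_L(0)Z$ form an invertible linear function of $(w,Z_-)$. On vectors with $v=c=0$ and $Z_-=0$, the $b$ components $G^{[j]}$ of $H_R(0)Z$ form an invertible linear function of $(w,Z_+)$.
\end{lemma}

\begin{proof}
These components do not depend on $J_0$, so it suffices to prove injectivity. A vector in the first kernel gives a bounded solution $H_L(y)e^{Ay}Z$ on $[0,\infty)$ of
$$(1+D)^bF=(1-\alpha)G,\qquad(1-D)^bG=F,\qquad F^{[j]}(0)=0.$$
Let $V,V'$ be independent copies of $V_n$. Boundedness gives $G(y)=E\,F(y+V')$. The initial conditions then give
$$|F(y)|\le E\big[\,|F(y-V+V')|\,;\ V\le y\big].$$
Iterating, $|F(y)|$ is at most $\sup|F|$ times the probability that a nondegenerate symmetric random walk started at $y$ never becomes negative. That probability is zero. So $F=G=0$, and hence $w=0$ and $Z_-=0$. The second statement follows by exchanging $F$ with $G$ and $y$ with $u$.
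\end{proof}

\subsection{The reduced problem}

We differentiate series in $\CC(\tau)[[t]]$ by the rule $dt/d\tau=-t$.

\begin{lemma}\label{reduced}
There are $g_1,\ldots,g_7\in\cB$ and a solution $w\in\CC(\tau)[y][[t]]$ of the first equation in (\ref{slow}), with $c=1$ and
\begin{equation}\label{slowbc}
w(0)=g_1+g_2Dw(0),\qquad w(\tau)=g_3+g_4Dw(\tau),
\end{equation}
which have the following property. Put
\begin{equation}\label{M0}
M_0=\int_0^\tau(k_4w+k_5Dw+k_6)\,dy+g_5+g_6Dw(0)+g_7Dw(\tau).
\end{equation}
Then every algebraic differential equation satisfied by $M/\tau$ is satisfied by $M_0/\tau$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of nonnegative integer combinations of $1$ and the eigenvalues $\rho$ with $\re\rho>0$. Only finitely many $\nu\in\Gamma$ have real part below a given bound. Let $\cR$ be the ring of formal sums $\sum_{\nu\in\Gamma}R_\nu(\tau)e^{-\nu\tau}$ with rational functions $R_\nu$. Such a sum is a unit if $R_0\ne0$. We call it the \emph{expansion} of a function if, for every $h$, the terms with $\re\nu\le h$ approximate the function to within $O(|e^{-h\tau}|)$ as $\re\tau\to\infty$. Expansions are unique, even along the real axis, because a nonzero trigonometric sum cannot tend to zero.

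\MyHeader{Step 1 - $M$ has an expansion}

Let $|\im\tau|\le1$, let $\re\tau$ be large, and let $y$ run over the segment $[0,\tau]$. Fix $n$. Let $H^{(n)}$ and $K^{(n)}$ consist of the terms of $H$ and $K$ with $\min(i,j)\le n$. For $P\in\cP_{ij}$ we have
$$|z_1^iz_2^jP|\le\|P\|\,\hat z_1^{\,i}\hat z_2^{\,j},\qquad \hat z_1=|z_1|(1+|y|)^\mu,\quad\hat z_2=|z_2|(1+|u|)^\mu.$$
Here $\hat z_1$ and $\hat z_2$ are bounded, and their product is $O(|\tau^{2\mu}t|)$. By Lemma \ref{normal}, the series $H^{(n)}$ and its derivative converge uniformly. The error made in (\ref{gauge}) by truncation contains only terms with $n<\min(i,j)\le2n+1$, so it is $O(|t|^n)$. Also $H^{(n)}$ equals $H_L(y)+o(1)$ on the first half of the segment and $H_R(u)+o(1)$ on the second. It therefore has a bounded inverse.

Put $Y=H^{(n)}Z$. Then $DZ=(A+K^{(n)}+O(|t|^n))Z$, and Gronwall's inequality gives
$$Z(\tau)=\big(\Psi+O(|t|^{n-C})\big)Z(0).$$
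Here $C$ does not depend on $n$, and $\Psi=\Psi_-\oplus\Psi_0\oplus\Psi_+$ is the propagator of $A+K^{(n)}$ from $0$ to $\tau$. Iterating the variation of constants formula in $K^{(n)}$ gives expansions of $\Psi_0$, $\Psi_-$ and $\Psi_+^{-1}$, whose terms stabilize as $n$ increases. The terms of $\Psi_0$ are polynomials times powers of $t$. Every term of $\Psi_-$ and of $\Psi_+^{-1}$ has an additional factor $e^{-\rho\tau}$ with $\re\rho>0$.

Take $Z_0(0)$, $Z_-(0)$ and $\Psi_+Z_+(0)$ as unknowns. Then (\ref{bc}) is a square linear system, and $M$ is a linear form in the unknowns. Up to errors $O(|t|^{n-C})$, their coefficients are partial sums of elements of $\cR$ which do not depend on $n$.

We check that the $\nu=0$ part of the system is invertible over $\CC(\tau)$. In that part $Z_+(0)=0$, $Z_-(\tau)=0$, $v$ is constant and $w(\tau)=w(0)+\tau v$. By Lemma \ref{trans}, the homogeneous boundary conditions force $w(0)=c_1v$ and $w(\tau)=c_2v$ for constants $c_1,c_2$. So $(\tau+c_1-c_2)v=0$, and $v=0$. Lemma \ref{trans} and $J(0)=0$ then show that all the unknowns vanish.

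It follows that the boundary value problem has a unique solution when $\re\tau$ is large. This solution is holomorphic in $\tau$. By Cramer's rule, $M$ has an expansion $\hat M$, which is found by solving the system over $\cR$. The expansion holds in a strip, so it can be differentiated on the real axis by Cauchy's formula. By uniqueness, $\hat M/\tau$ satisfies every algebraic differential equation that $M/\tau$ does.

\MyHeader{Step 2 - Keeping the integer exponents}

By (\ref{nonres}), an element of $\Gamma$ whose representation involves any $\rho$ is not an integer. So deleting all terms with noninteger $\nu$ is a ring homomorphism $\cR\to\CC(\tau)[[t]]$. It commutes with $d/d\tau$. Let $M_0$ be the image of $\hat M$.

Apply the homomorphism to the linear system and its solution. It fixes $\cB$ and $\Psi_0$, and it sends $\Psi_-$ and $\Psi_+^{-1}$ to zero. So in the image $Z_+(0)=0$ and $Z_-(\tau)=0$, while $Z_0$ solves (\ref{slow}).

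The conditions $F^{[j]}(0)=0$ have coefficients in $\cB$. By Lemma \ref{trans} they can be solved to give $w(0)$ and $Z_-(0)$ as $\cB$-linear combinations of $1$ and $v(0)$. In the same way $w(\tau)$ and $Z_+(\tau)$ are $\cB$-linear combinations of $1$ and $v(\tau)$. Since $Dw=v$ modulo $t$, we may replace $v$ by $Dw$ at both ends. This gives (\ref{slowbc}). Finally, since $H-I$ has coefficients in $\cN$ and $J(0)=0$, the series $M_0$ equals $J_0(\tau)-J_0(0)$ plus a $\cB$-linear combination of the other end values. This gives (\ref{M0}).
\end{proof}

\section{A continued fraction}

In this section we keep only the highest powers of $y$ and $u$. Treat $\alpha$ and $\beta$ as indeterminates, and put $T=\alpha\beta$. For an admissible series define
$$\Big(\sum z_1^iz_2^jP_{ij}\Big)^*=\sum(\mu!)^{i+j}\big([y^{\mu i}u^{\mu j}]P_{ij}\big)\,\alpha^i\beta^j,$$
where brackets denote a coefficient. This map is a ring homomorphism. It sends the functions $\alpha,\beta$ to the indeterminates of the same name, and it sends $\cK$ into $T\,\CC[[T]]$. It commutes with $D$ if we set $D\alpha=-\alpha$ and $D\beta=\beta$. We extend this $D$ to $\CC[y][[\alpha,\beta]]$ by $Dy=1$.

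Apply the map to (\ref{gauge}). We see that any solution of (\ref{slow}), with $k_i$ replaced by $k_i^*(T)$, is carried by $H^*$ to a solution of (\ref{ode}) in $\CC[y][[\alpha,\beta]]$.

\begin{lemma}\label{kappa}
The coefficient $\kappa$ of $T$ in $k_1^*$ is $2^{b+1}/b$.
\end{lemma}

\begin{proof}
Take $c=0$ and the solution with $w(0)=1$, $Dw(0)=0$. It is $w=1+\kappa Ty^2/2+O(T^2)$. Let $F_{ij},G_{ij}$ be the coefficients of $\alpha^i\beta^j$ in the corresponding solution of (\ref{ode}). Then $F_{00}=G_{00}=1$, the coefficients with $i+j=1$ are constants, and $G_{11}$ is $\kappa y^2/2$ plus a constant.

The terms in $\alpha$ give $G_{10}=1$ and $F_{10}=2^b$. The terms in $\beta$ give $F_{01}=1$ and $G_{01}=2^b$. The terms in $\alpha\beta$ give
$$(1+D)^bF_{11}=G_{11}-2^b,\qquad(1-D)^bG_{11}=F_{11}-2^b.$$
So $(1-D^2)^bG_{11}=G_{11}-2^{b+1}$, which says $b\kappa=2^{b+1}$.
\end{proof}

Since $\kappa\ne0$, we can define power series
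\begin{equation}\label{Qdef}
w^*(T)=-k_3^*/k_1^*,\qquad Q(T)=k_4^*w^*+k_6^*.
\end{equation}
For $k\ge1$ put $d_k=1-(1-k^2)^b$, which is a nonzero integer. There are unique series $h_k\in T\,\QQ[[T]]$ with
\begin{equation}\label{cf}
h_k=T\,\frac{(k+1)^b+h_{k+1}}{N_k},\qquad N_k=d_k-(1-k)^bh_{k+1}.
\end{equation}
Indeed, (\ref{cf}) determines the coefficients of $T^j$ in all the $h_k$ from those of lower powers. For example, when $b=1$ we find $h_1=2T+\frac34T^2+\frac1{36}T^3-\frac{59}{20736}T^4+\cdots$.

\begin{lemma}\label{Qh}
$Q=h_1/(2+h_1)$.
\end{lemma}

\begin{proof}
Take $c=1$ and the constant solution $w=w^*$, with $J_0=yQ$. In the corresponding solution of (\ref{ode}), the series $F$, $G$ and $J-yQ$ lie in $\CC[[\alpha,\beta]]$. Write
$$F=\sum_{k\ge0}F_k(T)\alpha^k+\sum_{k\ge1}F_{-k}(T)\beta^k,$$
and write $G$ in the same way. The terms of (\ref{ode}) which are powers of $T$ give
\begin{equation}\label{diag}
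F_0=G_0-TG_{-1},\qquad G_0=F_0-TF_1,\qquad Q=TF_1.
\end{equation}
The terms in $\alpha^k$, $k\ge1$, give
$$(1-k)^bF_k=G_k-G_{k-1},\qquad(1+k)^bG_k=F_k-TF_{k+1}.$$
For a given $G_0$, these equations are solved by $G_k=G_{k-1}/N_k$ and $TF_k=h_kG_{k-1}$. There is no other solution. To see this, note that modulo $T$ the equations give $d_kG_k=G_{k-1}$. So if $G_0=0$, all $F_k,G_k$ with $k\ge1$ are divisible by $T$, and we can divide by $T$ and repeat.

Thus $TF_1=h_1G_0$. The symmetry $(F,G,\alpha,\beta,D)\to(1-G,1-F,\beta,\alpha,-D)$ of the first two equations in (\ref{ode}) gives $-TG_{-1}=h_1(1-F_0)$. With (\ref{diag}) we obtain
$$Q=F_0-G_0=h_1G_0=h_1(1-F_0).$$
So $F_0=1-G_0$ and $G_0=1/(2+h_1)$.
\end{proof}

\section{Passing to the limit}

Put $\omega(\xi)=\big(\xi(1-\xi)\big)^\mu$, and write $Q=\sum_{n\ge1}Q_nT^n$. Define
\begin{equation}\label{Qtilde}
\tilde Q(T)=\int_0^1Q\big(T\omega(\xi)\big)\,d\xi=\sum_{n\ge1}\frac{(\mu n)!^2}{(2\mu n+1)!}\,Q_nT^n,
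\end{equation}
where the integral is taken term by term.

\begin{lemma}\label{limit}
If $M/\tau$ is DA, then so is $\tilde Q$.
\end{lemma}

\begin{proof}
Write $\delta=d/d\tau$ and $f=M_0/\tau$. By Lemma \ref{reduced}, there is a nonzero polynomial $P$ with constant coefficients such that
\begin{equation}\label{ade}
P(f,\delta f,\ldots,\delta^df)=0.
\end{equation}
Substitute $y=\tau\xi$, $\epsilon=1/\tau$ and $T=t\tau^{2\mu}/\mu!^2$. An element $k$ of $\cK$ becomes a sum of constant multiples of
\begin{equation}\label{mono}
T^n\epsilon^{i+j}\xi^{\mu n-i}(1-\xi)^{\mu n-j},\qquad n\ge1,\quad0\le i,j\le\mu n.
\end{equation}
The terms with $i=j=0$ add up to $k^*(T\omega)$. An element of $\cB$ becomes a power series in $T$ and $\epsilon$. With primes for derivatives in $\xi$, equations (\ref{slow}), (\ref{slowbc}) and (\ref{M0}) read
\begin{gather}
\epsilon^2w''=k_1w+k_2\epsilon w'+k_3,\label{sc1}\\
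w(0)=g_1+g_2\epsilon w'(0),\qquad w(1)=g_3+g_4\epsilon w'(1),\label{sc2}\\
f=\int_0^1(k_4w+k_5\epsilon w'+k_6)\,d\xi+\epsilon\big(g_5+g_6\epsilon w'(0)+g_7\epsilon w'(1)\big).\label{sc3}
\end{gather}
We would like to let $\epsilon\to0$ with $T$ fixed. The series are only formal, so we do this in three steps.

\MyHeader{Step 1 - Summing in $X=T/\epsilon^2$}

The substitution $T=X\epsilon^2$ embeds $\CC(\tau)[[t]]$ in $\CC((\epsilon))[[X]]$. We have
$$\delta\epsilon=-\epsilon^2,\qquad\delta X=\big((2\mu+2)\epsilon-1\big)X.$$
Divide (\ref{sc1}) by $\epsilon^2$. All coefficients are then power series in $\epsilon$ and $X$. At $X=0$ the equation is $w''=0$, and the boundary conditions have determinant $1+O(\epsilon)$. By induction on the power of $X$, the series $w$ contains no negative powers of $\epsilon$. So
$$w=\sum_{j\ge0}\epsilon^jW_j(\xi,X),\qquad f=\sum_{j\ge0}\epsilon^j\Phi_j(X).$$
Each $W_j$ solves a Dirichlet problem for the operator $-\partial_\xi^2+\kappa X\omega$. The data are polynomial in $\xi$, $X$, and the earlier $W_i$ and $W_i'$. Since $\kappa>0$, multiplying by the conjugate function and integrating shows that the homogeneous problem has only the zero solution when $\re X\ge0$. So $W_j$ and $\Phi_j$ are the Taylor series of functions holomorphic on a neighborhood of $\re X\ge0$. By the identity theorem, (\ref{ade}) holds for these functions, coefficient by coefficient in $\epsilon$.

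\MyHeader{Step 2 - Bounds for large $X$}

Now substitute $X=s^2$ and $\epsilon=\eta/s$, so that $T=\eta^2$. Then
$$w=\sum_j\eta^jw_j(\xi,s),\qquad f=\sum_j\eta^jf_j(s),$$
where $w_j=s^{-j}W_j(\xi,s^2)$ and $f_j=s^{-j}\Phi_j(s^2)$. Equation (\ref{sc1}) becomes
\begin{equation}\label{sc4}
s^{-2}w''=\eta^{-2}k_1w+\eta^{-1}k_2\,w'/s+\eta^{-2}k_3,\qquad\eta^{-2}k_1=\kappa\omega+O(\eta).
\end{equation}
Let $s$ range over the sets $\{\re s>0,\ |s^2/s_0^2-1|\le\frac12\}$ with $s_0\ge2$. The factor multiplying the power of $\eta$ in (\ref{mono}) has modulus at most
$$(\xi+1/|s|)^{\mu n}(1-\xi+1/|s|)^{\mu n}=O(\omega+s_0^{-\mu}).$$
So every $\eta$-coefficient of every $k_i$ is $O(\omega+s_0^{-\mu})$. The $\eta$-coefficients of the $g_i$ are bounded. Apply Lemma \ref{maxp} of the appendix to (\ref{sc4}) and (\ref{sc2}), one power of $\eta$ at a time. By induction, each $w_j$ and each $w_j'/s$ is bounded uniformly in $\xi$ and $s$. By (\ref{sc3}), each $f_j$ is bounded. By Cauchy's formula, each $(s\partial_s)^if_j$ is then bounded for real $s\ge2$.

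\MyHeader{Step 3 - The limit $s\to\infty$}

Any real sequence $s\to\infty$ has a subsequence along which every $w_j$ converges weak-$*$ in $L^\infty[0,1]$. The terms $s^{-2}w_j''$ tend to zero as distributions, and the bounded terms $w_j'/s$ tend to zero weak-$*$. The $\eta$-coefficients of $k_i$ converge uniformly to those of $k_i^*(\eta^2\omega)$. So the limit $w_\infty$ satisfies
$$k_1^*(\eta^2\omega)\,w_\infty+k_3^*(\eta^2\omega)=0.$$
Since $\omega>0$ on $(0,1)$, this gives $w_\infty=w^*(\eta^2\omega)$ for every subsequence. By (\ref{sc3}) and (\ref{Qdef}), we conclude that $f\to\tilde Q(\eta^2)$ coefficient by coefficient.

A function which converges at infinity and has a bounded second derivative has a first derivative tending to zero. Applying this repeatedly in the variable $\log s$, we get $(s\partial_s)^if_j\to0$ for all $i\ge1$. In the present variables
$$\delta=-\tfrac12(\eta\partial_\eta+s\partial_s)+\frac\eta s\big(\mu\,\eta\partial_\eta+(\mu+1)s\partial_s\big).$$
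Hence $\delta^if\to(-\theta)^i\tilde Q$ for every $i$, where $\theta=T\,d/dT$. Taking the limit in (\ref{ade}) gives $P(\tilde Q,-\theta\tilde Q,\ldots,(-\theta)^d\tilde Q)=0$.
\end{proof}

\section{Denominators of the continued fraction}

Write $\ord_p$ for the exponent of the prime $p$ in a rational number. A number is \emph{$p$-integral} if $\ord_p\ge0$.

\begin{lemma}\label{padic}
There are infinitely many primes $p$ with $\ord_p\big([T^{2p-2}]h_1\big)=-(2p-2)$.
\end{lemma}

\begin{proof}
By Dirichlet's theorem there are infinitely many primes $p>b$ such that $p\equiv3\pmod 8$ and $p\equiv2$ modulo each odd prime factor of $b$. For such a prime, $\gcd(b,p-1)$ divides $2$. So $p\mid d_k$ implies $1-k^2\equiv\pm1\pmod p$. Since $2$ is not a square modulo $p$, we see that $p\mid d_k$ if and only if $p\mid k$. Also
$$d_p/p^2\equiv b,\qquad d_{p-1}\equiv d_{p+1}\equiv1\pmod p.$$

For $k<p$ define $h_k^0$ and $N_k^0$ by the recursion (\ref{cf}), starting from $h_p^0=0$. These series have $p$-integral coefficients. Since $d_k+(1-k)^b(1+k)^b=1$, we have
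$$h_k-h_k^0=\frac{T\,(h_{k+1}-h_{k+1}^0)}{N_kN_k^0}.$$
Therefore
\begin{equation}\label{diff}
h_1=h_1^0+T^{p-1}\Delta,\qquad\Delta=h_p\Big/\prod_{k=1}^{p-1}N_kN_k^0.
\end{equation}

The coefficients of $T,\ldots,T^{p-1}$ in $h_{p+1}$ are $p$-integral, because they require division only by $d_{p+1},\ldots,d_{2p-1}$. The first of them is $(p+2)^b/d_{p+1}\equiv2^b$. Put $T=p^2S$ and work modulo $S^p$. Then $h_{p+1}/p^2$ is $p$-integral and congruent to $2^bS$ modulo $p$. So $h_p$ is $p$-integral as a series in $S$, and
$$h_p=S\,\frac{(p+1)^b+h_{p+1}}{d_p/p^2-(1-p)^bh_{p+1}/p^2}\equiv\frac S{b-2^bS}\pmod{p,\,S^p}.$$
By downward induction, for $k<p$ the series $N_k$ is a $p$-integral unit and $h_k$ is divisible by $p^2$. The same is true of $N_k^0$ and $h_k^0$. So every factor in the denominator of $\Delta$ is congruent to a nonzero constant, except for $N_{p-1}\equiv1-2^bh_p$. Hence $\Delta$ is congruent to a nonzero constant times
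$$\frac{h_p}{1-2^bh_p}\equiv\frac S{b-2^{b+1}S}.$$
The coefficient of $S^{p-1}$ in $\Delta$ is thus prime to $p$. This means that $\ord_p([T^{p-1}]\Delta)=-2(p-1)$, and the lemma follows from (\ref{diff}).
\end{proof}

\MyHeader{Proof of Theorem \ref{main}}

Suppose that $\gamma$ is DA on some interval. By analyticity it is DA on $(0,\infty)$, and so is $M/\tau$. By Lemmas \ref{limit} and \ref{Qh}, $\tilde Q$ is a DA series with rational coefficients. Lemma \ref{hurwitz} of the appendix shows that, for all large primes $p$, its coefficient of $T^n$ has $\ord_p\ge-n/2$ for $n\le2p$.

By (\ref{Qtilde}), $Q_n$ is an integer multiple of that coefficient, so it obeys the same bound. The bound is preserved under sums and products of series. It therefore holds for $h_1=2Q/(1-Q)=2\sum_{j\ge1}Q^j$. This contradicts Lemma \ref{padic}.

By \cite[Theorem 1]{J2}, the average inventory level is
$$(1-\gamma)\Big(r+\frac{q+1}2-\lambda\tau\Big)+2q\gamma.$$
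The coefficient of $\gamma$ here is a nonzero polynomial in $\tau$. So the average inventory level is not DA either.
\begin{flushright} $\qed$ \end{flushright}

\section{Application to level dependent demand}\label{sec:rates}

We now prove Theorem \ref{class}. A \emph{cycle} starts when an order is placed while no other order is outstanding. Its \emph{busy part} lasts until no order is outstanding. Let $\bar a(l)$ be the expected time per cycle spent at level $l$. Then
\begin{equation}\label{cycle}
a(l)=\frac{\bar a(l)}{\sum_i\bar a(i)},\qquad
\bar a(l)=\frac{P(\text{the busy part ends at a level}\ge l)}{\lambda_l}\quad\text{for }l>r.
\end{equation}

\MyHeader{Case 1 - $q=1$}

By \cite[section 7]{J1}, $a(l)$ is proportional to $\frac1{(r+1-l)!}\prod_{i=l+1}^{r+1}(\tau\lambda_i)$. So $a(l)$ is a rational function of $\tau$.

\MyHeader{Case 2 - $r<q$}

The busy part has length $\tau$, and during it the level is a finite pure death process started at $r$. Its transition probabilities are exponential polynomials, and hence so are all the $\bar a(l)$.

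\MyHeader{Case 3 - $r=q$}

We extend the reflection argument used for $r=q=2$ in \cite{J1}. A similar device appears in \cite{VAW}. For $1\le l\le q$, let $\pi_l(y)$ be the expected number of orders in a cycle which, at age $y$, are the only order outstanding while the level is $l$. An order placed at level $0$, when its predecessor has age $\tau-y$, becomes the only outstanding order at age $y$. The level is then $q$. So
$$\pi_l'(y)=\lambda_{l+1}\pi_{l+1}(y)-\lambda_l\pi_l(y)\quad(l<q),\qquad
\pi_q'(y)=\lambda_1\pi_1(\tau-y)-\lambda_q\pi_q(y),$$
with $\pi_l(0)=1_{l=q}$.

The pair $(\pi(y),\pi(\tau-y))$ thus solves a linear system whose matrix depends on neither $y$ nor $\tau$. Its first half is given at $y=0$, and its second half at $y=\tau$. This yields linear equations for $\pi(\tau)$ whose coefficients are exponential polynomials in $\tau$, and whose determinant is $1$ at $\tau=0$. We have
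$$\bar a(l)=\int_0^\tau\pi_l(y)\,dy\quad(1\le l\le q),\qquad\bar a(0)=\int_0^\tau\lambda_1\pi_1(y)(\tau-y)\,dy,$$
and the busy part ends at level $l+q$ with probability $\pi_l(\tau)$. By Cramer's rule all of these are quotients of exponential polynomials. This completes part A.

\MyHeader{Case 4 - $q\ge2$ and $r>q$}

Suppose that $\sigma$ is DA for rates as in part B or part C. In part C we may take $\lambda=1$. By Lemma \ref{analytic}, the Taylor series of $\sigma$ at $\tau=0$ is DA. So some $n$ distinct monomials in $\tau,\sigma,\sigma',\ldots$ are linearly dependent over $\CC$. Equivalently, all $n\times n$ minors of the matrix of their Taylor coefficients vanish.

By Lemma \ref{analytic}, each minor is a rational function over $\QQ$ of the rates in part B, and of $\varphi$ in part C. It vanishes at an algebraically independent point, so it vanishes identically. We may therefore substitute $\lambda_l=0$ for $l<l_0$ and $\lambda_l=1$ for $l\ge l_0$, where in part B we choose $l_0=r-q$. The sales rate of the resulting system is DA.

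But in that system the level never falls below $l_0-1$. It is the standard model with reorder point $r-l_0+1$, which lies strictly between $q$ and $2q$. This contradicts Theorem \ref{main}.
\begin{flushright} $\qed$ \end{flushright}

\section{Appendix}

We collect here the four auxiliary results used above.

\subsection{The eigenvalues of $A$}

\begin{lemma}\label{trace}
If $\zeta\ne1$ is a root of unity, then $\rho=\sqrt{1-\zeta}$ has trace zero over $\QQ$. Consequently (\ref{nonres}) holds.
\end{lemma}

\begin{proof}
Suppose that $\rho\in\QQ(\zeta)$. This field has an abelian Galois group. So the conjugates of $\rho\bar\rho=|1-\zeta|$ are the numbers $|1-\zeta'|$, with $\zeta'$ conjugate to $\zeta$. Then $|1-\zeta|-1$ is an algebraic integer whose conjugates all lie in $(-1,1]$. Its norm is an integer, so it equals $0$ or $1$. In the first case $\zeta=e^{\pm i\pi/3}$ has degree $2$, while $\rho$ is a primitive twelfth root of unity and has degree $4$. In the second case $\zeta=-1$ and $\rho=\pm\sqrt2$. Both are contradictions.

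So the conjugates of $\rho$ over $\QQ(\zeta)$ are $\pm\rho$, and its trace is zero. Taking the trace in a number field which contains all the eigenvalues gives (\ref{nonres}).
\end{proof}

\subsection{A bound for the Dirichlet problem}

\begin{lemma}\label{maxp}
Let $s_0\ge2$ and $|s^2/s_0^2-1|\le\frac12$. Suppose that $-s^{-2}w''+\kappa\omega w=h$ on $[0,1]$, with $|h|\le\omega+s_0^{-\mu}$ and $|w(0)|,|w(1)|\le1$. Then $|w|$ and $|w'/s|$ are bounded by a constant which depends only on $\kappa$ and $\mu$.
\end{lemma}

\begin{proof}
Write $s^2=s_0^2(1+\nu)$ and $\mathcal L=-s_0^{-2}\partial_\xi^2+\kappa\omega$. Then $\mathcal Lw=(1+\nu)h-\nu\kappa\omega w$.

Let $B$ be the set of points of $[0,1]$ within $1/s_0$ of an endpoint, so that $s_0^{-\mu}\le2^\mu\omega+1_B$. The solution of $-s_0^{-2}\chi''=1_B$ with $\chi(0)=\chi(1)=0$ satisfies $0\le\chi\le\frac12$. So for a constant $C\ge1$ depending only on $\kappa$ and $\mu$,
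$$|\mathcal Lw|\le\mathcal L\big(C+\tfrac12\sup|w|+2\chi\big).$$
The maximum principle, applied to the real part of $e^{i\phi}w$ for each real $\phi$, gives $\sup|w|\le C+\frac12\sup|w|+1$. So $w$ is bounded. The equation then bounds $s^{-2}w''$, and Taylor's formula on intervals of length $1/s_0$ bounds $w'/s$.
\end{proof}

\subsection{Denominators of differentially algebraic series}

The next lemma is a form of the classical estimates discussed in \cite{Hur,KR}.

\begin{lemma}\label{hurwitz}
If $f=\sum f_nT^n\in\QQ[[T]]$ is DA, then for all large primes $p$ we have $\ord_p f_n\ge-n/2$ for $0\le n\le2p$.
\end{lemma}

\begin{proof}
Let $\theta=T\,d/dT$. By linear algebra, there is a nonzero polynomial $P$ over $\QQ$ with $P(T,f,\theta f,\ldots,\theta^df)=0$. Choose one of least total degree. Let $P_i$ be the partial derivative of $P$ in the argument $\theta^if$, evaluated at $f$. By minimality, the series $P_i$ are not all zero. Let $T^e$ be the lowest power that occurs in any of them. Put $\Lambda(n)=\sum_i([T^e]P_i)\,n^i$, which is a nonzero polynomial.

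Choose $n_0>e$ so that $\Lambda(n)\ne0$ for $n>n_0$. Write $f=\sum_{n\le n_0}f_nT^n+T^{n_0}g$, where $g=\sum_{n\ge1}g_nT^n$. Expand $P$ by Taylor's formula about the truncated series, and divide by $T^{n_0+e}$. The result is
$$\Lambda(\theta+n_0)\,g=T\,R(T,g,\theta g,\ldots,\theta^dg)$$
for a polynomial $R$ over $\QQ$.

Let $p$ be so large that $f_0,\ldots,f_{n_0}$ and the coefficients of $R$ and $\Lambda$ are $p$-integral, and $\Lambda$ is nonzero modulo $p$. Then $\Lambda(n+n_0)g_n$ is a $p$-integral combination of products $g_{n_1}\cdots g_{n_k}$ with $n_1+\cdots+n_k\le n-1$. Put $e_j=\ord_p\Lambda(j+n_0)\ge0$. By induction on $n$,
$$-\ord_pg_n\le e_n+\sum_{j<n}e_j\Big\lfloor\frac{n-1}j\Big\rfloor\le\sum_{j\le n}e_j\Big\lfloor\frac nj\Big\rfloor\le n\sum_{j\le n}\frac{e_j}j.$$
At most $2d$ of $e_1,\ldots,e_{2p}$ are nonzero. Each is at most $d+1$ for large $p$, since $\Lambda(j+n_0)=O(p^d)$. The least $j$ with $e_j\ne0$ tends to infinity with $p$. So $\sum_{j\le2p}e_j/j\to0$, and the lemma follows from $f_{n+n_0}=g_n$.
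\end{proof}

\subsection{Dependence on the lead time and the rates}

\begin{lemma}\label{analytic}
Let $\lambda_l\ge0$ for $l\le r$ and $\lambda_l>0$ for $l>r$. Then each $a(l)$ is analytic in $\tau$ on $[0,\infty)$. Its Taylor coefficients at $0$ are rational functions of the rates over $\QQ$, and these functions are defined at all such rates.
\end{lemma}

\begin{proof}
Measure time in units of $\tau$, so that the lead time is $1$ and the rates are $\tau\lambda_l$. A busy part which contains $n$ sales after its start has length at most $n+1$. It is described by the sale times $0<x_1<\cdots<x_n$. Classify these by the order in which sales and deliveries occur. Each class is a bounded rational polytope, on which the time $\ell_l(x)$ spent at level $l$ is an affine function with integer coefficients. If the sales occur at levels $l_1,\ldots,l_n$, the probability density is
$$\tau^n\lambda_{l_1}\cdots\lambda_{l_n}\exp\Big(-\tau\sum_l\lambda_l\ell_l(x)\Big).$$
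So $\bar a(l)=\tau E\ell_l$ for $l\le r$, and the probabilities in (\ref{cycle}), are sums over $n$ of entire functions of $\tau$. The $n$th term is $O(\tau^n)$ and has Taylor coefficients in $\QQ[\lambda_1,\ldots,\lambda_r]$.

The polytopes for a given $n$ have total volume at most $(n+1)^n/n!\le e^{n+1}$. So the sums converge uniformly for small complex $\tau$.

At a real $\tau_0>0$, the number $n$ has a geometric tail. Indeed, after any sale there is probability at least $\exp(-\tau_0\max\lambda_l)$ that no sale occurs for a whole lead time, and the busy part then ends. Given $\nu>0$, the modulus of the density at complex $\tau$ close enough to $\tau_0$ is at most $e^{\nu(n+1)}$ times the density at $\tau_0$. So the sums also converge uniformly near $\tau_0$.

Finally, $\sum_l\bar a(l)$ is positive for $\tau\ge0$, and equals $\sum_{l>r}1/\lambda_l$ at $\tau=0$. The lemma now follows from (\ref{cycle}).
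\end{proof}

\end{document}
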